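# The Focussed Information Criterion after Selection

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The focussed information criterion (FIC) of Claeskens and Hjort is an unbiased estimate of the limiting risk of a submodel fixed in advance. The estimator actually used comes from the winning submodel, and its risk is a different quantity. We extend the theory to this risk, in the same normal limit experiment. When the wide model is a candidate, a closed-form correction to the winning score has bias at most $\varepsilon$ and variance $O(\sqrt{\log(1/\varepsilon)})$. On the standardised scale the constants are free of the dimension, the focus and the list of candidates.

We then find the exact price of small bias, in any fixed dimension, for every rule whose departure from the wide estimator is bounded and of uniformly locally bounded variation. Among risk estimators with uniform bias at most $\varepsilon$ and maximal variance at most a power of $\log(1/\varepsilon)$, the sharp asymptotic variance bound at each parameter point is $(4/\pi)\Gamma\sqrt{2\log(1/\varepsilon)}$. Here $\Gamma$ is an integral of squared jumps over the selection boundaries. Finally, for normal linear regression with estimated error variance, at least two residual degrees of freedom and candidates of distinct variances, we give an exactly unbiased estimate of the mean squared error after FIC selection.

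KEY WORDS: *band-limited kernel, focussed information criterion, minimum variance, post-selection risk, selection boundary, unbiased risk estimation*

## 1. Introduction and summary

A model selection score is used to rank the candidates, and it is then often read as a measure of the precision of the winner. Claeskens and Hjort (2003) justify the FIC by proving that each score is unbiased for the limiting risk of its own candidate. This does not justify the second use. With one extra parameter and a correct narrow model, the standardised risk of the FIC-selected estimator is $0.572$, while the winning score has mean $-0.258$. This article asks how much of the unbiasedness theorem can be recovered after selection, and at what cost.

*1.1. Risk estimates for fixed and selected models.* The FIC has been extended to comparisons with a nonparametric alternative (Jullum and Hjort, 2017) and to high-dimensional regression (Gueuning and Claeskens, 2018). Cunen and Hjort (2020) supply confidence distributions for the candidates' risks; see also Claeskens and Hjort (2026). The risks estimated in these developments are those of given candidates. Hjort and Claeskens (2003) derive the limiting risk after selection as a function of the unknown parameter.

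Stein's (1981) formula estimates the risk of a weakly differentiable estimator without bias, but selected estimators jump. Tibshirani (2015) and Mikkelsen and Hansen (2018) identify the missing boundary term, and Tibshirani and Rosset (2019) study the resulting optimism of the winning score. General remedies smooth the estimator with normal noise; see Breiman (1992), Ye (1998), Deledalle, Peyré and Fadili (2013), Tian (2020) and Oliveira, Lei and Tibshirani (2021). For a threshold rule, a normal kernel of bandwidth $b$ gives bias of order $b^2$ and variance of order $1/b$. Bias $\varepsilon$ then costs variance of order $\varepsilon^{-1/2}$.

The closest work is by Chen, Lei, Sudijono, Sun and Xie (2026). They estimate the average welfare of $N$ scalar threshold decisions by combining Stein's identity with the sinc kernel of Davis (1975). Their bias is exponentially small, and they show that the resulting squared error, of order $\sqrt{\log N}/N$, is minimax. The use of a band-limited kernel is therefore not our idea, and the order of magnitude for a single threshold is anticipated there. Sharp constants for such kernels are also known for estimating analytic densities (Golubev and Levit, 1996).

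*1.2. The present paper.* Section 2 sets up the limit experiment. Section 3 gives a corrected FIC whose bias and variance bounds hold with absolute constants, although there may be $2^q$ candidates separated by curved boundaries. The reason is a monotonicity property of FIC selection. Section 4 contains the main result, a sharp variance bound at every parameter point. It applies to a class of rules that includes FIC and AIC selection in any dimension. Section 5 gives illustrations and the exact result for linear regression, Section 6 discusses scope, and the proofs are in Section 7.

## 2. Selected estimators in the limit experiment

*2.1. The framework.* Data have density $f(y,\theta_0,\gamma_0+\delta/\sqrt n)$, where $\gamma$ has $q$ components. Submodel $S$ estimates $\theta$ and the components of $\gamma$ indexed by $S$. The wide model estimates all of them. For a smooth focus parameter $\mu$, Hjort and Claeskens (2003, Section 3) show under likelihood regularity conditions that, jointly over $S$,

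$$
\begin{aligned}
D_n=\sqrt n(\widehat\gamma_{\rm wide}-\gamma_0)&\to_d D\sim{\rm N}_q(\delta,K),\\
\sqrt n(\widehat\mu_S-\mu_{\rm true})&\to_d\Lambda_0+\omega^{\rm t}(\delta-K^{1/2}H_SK^{-1/2}D).
\end{aligned}\tag{2.1}
$$

Here $K$ is the $\gamma$ block of the inverse information matrix, and $\omega$ is a vector determined by the focus. The matrix $H_S$ is the orthogonal projection onto the span of the columns of $K^{-1/2}$ indexed by $S$. The variable $\Lambda_0\sim{\rm N}(0,\tau_0^2)$ is independent of $D$. We assume $\omega\ne0$, since otherwise all candidates are equivalent in the limit.

Put

$$
\tau_1^2=\omega^{\rm t}K\omega,\qquad w=K^{1/2}\omega/\tau_1,\qquad a=K^{-1/2}\delta,\qquad Z=K^{-1/2}D\sim{\rm N}_q(a,I),
$$

so that $|w|=1$, and let

$$
T_S(z)=w^{\rm t}(I-H_S)z,\qquad u_S=|(I-H_S)w|^2\in[0,1].
$$

Note that $T_S\equiv0$ when $u_S=0$.

A selection or averaging procedure with weights $c(S\mid z)$ is described by its *rule* $g(z)=-\sum_Sc(S\mid z)T_S(z)$, the departure from the wide estimator. Its limiting risk is $\tau_0^2+\tau_1^2R(a)$, where

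$$
R(a)={\rm E}_a\{w^{\rm t}(Z-a)+g(Z)\}^2=1+{\rm E}_a\,g(Z)^2+2(\dot\phi_q*g)(a).\tag{2.2}
$$

Throughout, $\phi_q$ is the standard normal density on $\mathbb R^q$, $\phi=\phi_1$, and a dot denotes differentiation in the direction $w$. The term $\tau_0^2$ is consistently estimable, so we concentrate on $R(a)$.

For a fixed submodel $g=-T_S$. The theorem of Claeskens and Hjort (2003, Section 3.1) says that

$$
F_S(Z)=T_S(Z)^2+1-2u_S\tag{2.3}
$$

is then unbiased for $R(a)$.

*2.2. Switching points.* Fix a list of candidates that includes the wide model. The FIC chooses the $\widehat S$ minimising $F_S$, with ties broken in a fixed order. Its rule is $g=-T_{\widehat S}$, and we write $u=u_{\widehat S}$. The wide model has score 1, so

$$
g^2\le2u\le2,\qquad |F_{\widehat S}|\le1.\tag{2.4}
$$

Move the data along the line $z+tw$, which changes the wide estimate of the focus and nothing independent of it. Since $T_S(z+tw)=T_S(z)+u_St$, the scores are polynomials in $t$ of degree at most two. Two of them either meet at most twice or coincide on the line. In the latter case the two candidates have the same $u_S$ and $T_S$ there. Thus $t\mapsto g(z+tw)$ is piecewise affine with slope $-u$. It has finitely many jumps, of sizes $\Delta_j$ at points $t_j$, all found by solving quadratic equations.

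## 3. The post-selection FIC

*3.1. The criterion for the limit experiment.* For $\lambda>0$ take the de la Vallée Poussin kernel

$$
k_\lambda(t)=\frac{\cos\lambda t-\cos2\lambda t}{\pi\lambda t^2},\qquad k_\lambda(0)=\frac{3\lambda}{2\pi},
$$

and define

$$
{\rm PFIC}_\lambda=F_{\widehat S}(Z)+2\sum_j\Delta_j\,k_\lambda(t_j),\tag{3.1}
$$

where the jumps are those on the line through $Z$. For a submodel fixed in advance there are no jumps, and the formula reduces to (2.3).

RESULT 1. *Let $R$ be the risk (2.2) of FIC selection from a list that includes the wide model. For all $q$, $K$, $\omega\ne0$, $a$ and $\lambda\ge2$, the following hold.*

*(i) Every jump $\Delta_j$ is positive, and*

$$0\le R(a)-{\rm E}_aF_{\widehat S}\le2+4/\sqrt\pi.$$

*The first inequality is strict unless all candidates have $u_S=0$.*

*(ii)* $\ |{\rm E}_a{\rm PFIC}_\lambda-R(a)|\le9\lambda^{-1}e^{-\lambda^2/2}$.

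*(iii)* $\ ({\rm Var}_a{\rm PFIC}_\lambda)^{1/2}\le1+7\lambda^{1/2}$.

With $\lambda=4$ the bias is below $0.001$ in every problem. For $\varepsilon\le\frac12$, the choice $\lambda^2=2\log(5/\varepsilon)$ gives bias at most $\varepsilon$ and variance $O(\sqrt{\log(1/\varepsilon)})$.

*3.2. The criterion with estimated quantities.* For data one inserts $D_n$ and consistent estimates of $K$, $\omega$ and $\tau_0$. We show in Section 7.1 that (3.1) is a continuous function of $(D,K,\omega)$. For fixed $q$ and $\lambda$, the estimated version of $\tau_0^2+\tau_1^2{\rm PFIC}_\lambda$ therefore converges in distribution to the version for the limit experiment. The mean of this limit is within $9\tau_1^2\lambda^{-1}e^{-\lambda^2/2}$ of the limiting risk of $\widehat\mu_{\widehat S}$. The score is thus nearly unbiased for the selected estimator, in the same sense in which the FIC is unbiased for a fixed one.

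## 4. The price of near unbiasedness

*4.1. Regular rules.* Call a function $g$ *regular* if it is bounded and its distributional gradient is a measure satisfying

$$\sup_z|\nabla g|(B(z,1))<\infty,$$

where $B(z,1)$ is the unit ball around $z$. Such a function has a jump set $\mathcal J$, with unit normal $e(x)$ and jump $\Delta(x)$ in the direction of that normal. With $\mathcal H$ denoting $(q-1)$-dimensional Hausdorff measure, define

$$
Q({\rm d}x)=\Delta(x)^2\{w^{\rm t}e(x)\}^2\,1_{\mathcal J}(x)\,\mathcal H({\rm d}x),\qquad
\Gamma(a)=\int\phi_q(x-a)\,Q({\rm d}x).\tag{4.1}
$$

The function $\Gamma$ is bounded, and it is either identically zero or everywhere positive.

The FIC and AIC rules are regular whenever the wide model is a candidate. They have $\Gamma>0$ as soon as a candidate with $u_S>0$ is selected with positive probability. For the FIC this happens whenever such a candidate is on the list. These facts are verified in Section 7.2.

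*4.2. The variance bound.* Say that an estimator $\widetilde R(Z)$ is *$\varepsilon$-unbiased* if $\sup_a|{\rm E}_a\widetilde R-R(a)|\le\varepsilon$. Write $\lambda_\varepsilon=\{2\log(1/\varepsilon)\}^{1/2}$.

RESULT 2. *Fix $q$, $w$ and a regular rule $g$, and let $\varepsilon\to0$.*

*(i) For each $\eta\in(0,1)$ there are explicit estimators $\widehat R_\varepsilon$, which are $\varepsilon$-unbiased for all small $\varepsilon$, such that $\sup_a{\rm Var}_a\widehat R_\varepsilon=O(\lambda_\varepsilon)$ and*

$$
\limsup\frac{{\rm Var}_a\widehat R_\varepsilon}{\lambda_\varepsilon}\le(1+\eta)^2\,\frac4\pi\,\Gamma(a)\qquad\text{for every }a.
$$

*(ii) If the estimators $\widetilde R_\varepsilon$ are $\varepsilon$-unbiased and $\sup_a{\rm Var}_a\widetilde R_\varepsilon=O(\lambda_\varepsilon^A)$ for some finite $A$, then*

$$
\liminf\frac{{\rm Var}_a\widetilde R_\varepsilon}{\lambda_\varepsilon}\ge\frac4\pi\,\Gamma(a)\qquad\text{for every }a.
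$$

*(iii) Suppose $\Gamma>0$. The least possible maximal variance of an $\varepsilon$-unbiased estimator is of exact order $\lambda_\varepsilon$, and is at least $\{1+o(1)\}(4/\pi)\lambda_\varepsilon\sup_a\Gamma(a)$. No estimator is exactly unbiased, even with infinite variance.*

The estimator in (i) is

$$
\widehat R_\varepsilon=1+g(Z)^2+2(\dot\kappa_\lambda*g)(Z),\qquad\lambda=(1+\eta)\lambda_\varepsilon.\tag{4.2}
$$

Here $\kappa_\lambda$ is the kernel on $\mathbb R^q$ with Fourier transform $m(|\xi|/\lambda)$. The function $m\colon\mathbb R\to[0,1]$ is smooth and even, equals 1 on $[-1,1]$, and vanishes outside $[-1-\eta,1+\eta]$.

By completeness, (2.3) is the uniformly minimum variance unbiased estimator of the risk of a fixed submodel. Result 2 is the counterpart after selection. One estimator comes within the factor $(1+\eta)^2$ of the bound at all parameter points simultaneously, and the bound depends on the rule only through its jumps. Part (iii) also shows that the order of the variance in Result 1 cannot be improved.

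## 5. Illustrations and applications

*5.1. One extra parameter.* Let $q=1$, with the narrow and wide models as candidates, and take $w=1$. Then $g(z)=-z\,1\{|z|<\sqrt2\}$ and

$$
{\rm PFIC}_\lambda=\min(Z^2-1,1)+2\sqrt2\,\{k_\lambda(Z-\sqrt2)+k_\lambda(Z+\sqrt2)\}.
$$

At $a=0$ the winning score has bias $-4\sqrt2\,\phi(\sqrt2)=-0.830$, which accounts for the figures in Section 1. Also $\Gamma(a)=2\{\phi(a-\sqrt2)+\phi(a+\sqrt2)\}$.

*5.2. The AIC with diagonal $K$.* With all subsets as candidates, the AIC rule is $g(z)=-\sum_jw_jz_j1\{|z_j|<\sqrt2\}$. Hence

$$
\Gamma(a)=2\sum_{j=1}^qw_j^4\,\{\phi(a_j-\sqrt2)+\phi(a_j+\sqrt2)\}.
$$

The price of near unbiasedness is small when the focus is spread evenly over many coordinates.

*5.3. Many parallel problems.* Consider $N\ge55$ independent limit experiments, each with its own dimension, focus and list. Take $\lambda^2=\log N$. By Result 1, the average of the scores (3.1) estimates the average standardised post-selection risk with mean squared error at most $C\sqrt{\log N}/N$, for an absolute constant $C$. The bias of the uncorrected scores has a fixed sign and does not average out.

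*5.4. Exact unbiasedness in linear regression.* Let the response be ${\rm N}_n(X_0\beta+X_1\gamma,\sigma^2I)$, with a design of full rank, and let the focus be $\mu=x_0^{\rm t}\beta+x_1^{\rm t}\gamma$. Put

$$
\Sigma_{ij}=n^{-1}X_i^{\rm t}X_j,\qquad L=(\Sigma_{11}-\Sigma_{10}\Sigma_{00}^{-1}\Sigma_{01})^{-1},\qquad\omega=\Sigma_{10}\Sigma_{00}^{-1}x_0-x_1\ne0.
$$

Define $H_S,w,T_S,u_S$ with $L$ in place of $K$. Now $Z=\sqrt nL^{-1/2}\widehat\gamma_{\rm wide}\sim{\rm N}_q(a,\sigma^2I)$. Let $y=\widehat\sigma^2$ be the residual mean square of the wide model, on $d$ degrees of freedom. The FIC minimises $T_S^2-2u_Sy$, where $T_S=T_S(Z)$.

Suppose that the $u_S$ are distinct, after merging candidates that give identical estimators. As $v$ increases from 0 to $y$, the minimiser of $T_S^2-2u_Sv$ passes through candidates $S_0,\dots,S_r=\widehat S$. Denote their values by $T_l$ and $u_l$. The changes occur at

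$$
v_l=\frac{T_l^2-T_{l-1}^2}{2(u_l-u_{l-1})},\qquad l=1,\dots,r.
$$

Define

$$
\widehat R=T_r^2+(1-2u_r)y+\sum_{l=1}^r\Big(\frac{v_l}y\Big)^{d/2-1}\Big\{T_l^2-T_{l-1}^2+d\,(T_l-T_{l-1})\frac{u_lT_l-u_{l-1}T_{l-1}}{u_l-u_{l-1}}\Big\}.\tag{5.1}
$$

RESULT 3. *Assume that the wide model is a candidate, that the $u_S$ are distinct, and that $d\ge2$. Then*

$$\widehat\sigma^2x_0^{\rm t}\Sigma_{00}^{-1}x_0+(\omega^{\rm t}L\omega)\widehat R$$

*is the uniformly minimum variance unbiased estimator of $n\,{\rm E}(\widehat\mu_{\widehat S}-\mu)^2$.*

This does not conflict with Result 2, because the randomness of $\widehat\sigma$ blurs the selection boundaries. The correction in (5.1) can be of size $d$ near a boundary, so it is best suited to small $d$.

## 6. Discussion

*6.1. Rules without regularity.* For any bounded measurable rule one may use

$$1+g(Z)^2-2\int k_\lambda'(t)\,g(Z+tw)\,{\rm d}t.$$

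For $\lambda\ge2$, inequality (7.3) below bounds its bias by $6\|g\|_\infty\lambda^{-1}e^{-\lambda^2/2}$. The integral is at most $\lambda\|k_1'\|_1\|g\|_\infty$ in size. Thus bias $\varepsilon$ never costs more than variance $O(\log(1/\varepsilon))$, with a constant depending only on $\|g\|_\infty$.

*6.2. Scope.* Like the original theorem, these results concern bias. They do not make the risk consistently estimable from one data set, and the corrected score may be noisier than the uncorrected one. The score (3.1) is shown to attain the optimal order, whereas the optimal constant is reached with (4.2). We do not determine the pointwise bound for estimators whose variance elsewhere exceeds every power of $\log(1/\varepsilon)$.

## 7. Proofs

We write $\mathcal Ff(\xi)=\int f(z)e^{-i\xi^{\rm t}z}\,{\rm d}z$ for the Fourier transform.

*7.1. Proof of Result 1.* We first show that the jumps are positive. At a jump, let $(T,u)$ belong to the winner on the left and $(T',u')$ to the winner on the right. The jump is $T-T'$. Comparing the two scores and their derivatives gives

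$$T^2-2u=T'^2-2u',\qquad uT\ge u'T'.$$

If $u=u'>0$, then $T\ge T'$. If $u=u'=0$, both values are zero. If $u>u'$, then $|T|>|T'|$ and $u|T|>u'|T'|$, which forces $T>0$ and hence $T>T'$. If $u<u'$, the same argument gives $T'<0$ and $T'<T$.

Now write $Z=Z_\perp+Xw$, where $X\sim{\rm N}(\psi,1)$ is independent of $Z_\perp$ and $\psi=w^{\rm t}a$. Condition on $Z_\perp$, and regard $g$ and $u$ as functions on the corresponding line. Let $\nu\ge0$ be the measure of the jumps, so that $g'=\nu-u\,{\rm d}x$. By (2.4), $\nu(I)\le|I|+2\sqrt2$ for every interval $I$. Integrating over level sets, we get

$$
\sup_x\,(b*\nu)(x)\le\int b+2\sqrt2\,b(0)\tag{7.1}
$$

for every even function $b\ge0$ that is nonincreasing on $[0,\infty)$.

Stein's identity on the line shows that the conditional risk equals

$$
{\rm E}(F_{\widehat S}\mid Z_\perp)+2(\phi*\nu)(\psi).\tag{7.2}
$$

By (7.1), $0\le\phi*\nu\le1+2/\sqrt\pi$. If some $u_S>0$, this candidate beats the wide model near the zero of $T_S$, so $\int u\,{\rm d}x>0$. Far out on the line $g=u=0$, by (2.4). Hence $\nu(\mathbb R)=\int u\,{\rm d}x>0$. This proves (i).

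The correction in (3.1) equals $2(k_\lambda*\nu)(X)$. Put $\rho=\phi-k_\lambda*\phi$, so that $\int\rho=0$. By (7.2) the conditional bias is

$$
-2(\rho*\nu)(\psi)=-2\{\rho'*g+\rho*(u-\tfrac12)\}(\psi).
$$

We claim that, for $\lambda\ge2$,

$$
\|\rho^{(i)}\|_1\le40^{1/4}\lambda^{i-2}e^{-\lambda^2/2},\qquad i=0,1.\tag{7.3}
$$

Given this, the bias is at most $2\cdot40^{1/4}(\sqrt2+\frac14)\lambda^{-1}e^{-\lambda^2/2}$ in size, which proves (ii).

To verify (7.3), note that $\mathcal Fk_\lambda$ equals 1 for $|\xi|\le\lambda$ and falls linearly to 0 at $|\xi|=2\lambda$. The functions $f_i(\xi)=\xi^i(1-\mathcal Fk_\lambda(\xi))e^{-\xi^2/2}$ therefore vanish for $|\xi|\le\lambda$. For $|\xi|=\lambda+s$ with $s>0$ we have

$$
0\le1-\mathcal Fk_\lambda\le s/\lambda,\qquad|(\mathcal Fk_\lambda)'|\le1/\lambda,\qquad|\xi|\le\lambda e^{\lambda s/4},\qquad e^{-\xi^2/2}\le e^{-\lambda^2/2-\lambda s}.
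$$

With $c_i=\lambda^{i-1}e^{-\lambda^2/2}$ it follows that

$$
|f_i|\le c_i\,s\,e^{-\lambda s/2},\qquad|f_i'|\le c_i(1+\lambda s)e^{-\lambda s/2}.
$$

Hence $\|f_i\|_2^2\le4c_i^2/\lambda^3$ and $\|f_i'\|_2^2\le10c_i^2/\lambda$. Carlson's inequality $\|f\|_1^2\le2\pi\|f\|_2\|xf\|_2$ and Plancherel's formula give $\|\rho^{(i)}\|_1^2\le\|f_i\|_2\|f_i'\|_2$, and (7.3) follows.

For (iii), use the envelope

$$
|k_\lambda(t)|\le\bar k(t)=\min\Big\{\frac{3\lambda}{2\pi},\frac2{\pi\lambda t^2}\Big\},\qquad\int\bar k=\frac{4\sqrt3}\pi.
$$

By (7.1), $\bar k*\nu\le2.5\lambda$. Therefore

$$
{\rm E}\{(k_\lambda*\nu)(X)^2\mid Z_\perp\}\le2.5\lambda\,(\bar k*\phi*\nu)(\psi)\le2.5\lambda\cdot\frac{4\sqrt3}\pi\Big(1+\frac2{\sqrt\pi}\Big)\le12\lambda.
$$

Together with $|F_{\widehat S}|\le1$, this proves (iii).

It remains to justify Section 3.2. Integration by parts gives

$$
\sum_j\Delta_jk_\lambda(t_j)=\int\{k_\lambda(t)u(z+tw)-k_\lambda'(t)g(z+tw)\}\,{\rm d}t.
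$$

For all but finitely many $t$, all minimisers of the score at $z+tw$ share the same $T_S$ and $u_S$. At those $t$ the integrand is continuous in $(z,K,\omega)$. Since $k_\lambda$ and $k_\lambda'$ are integrable, dominated convergence shows that the integral is continuous. So is $\min_SF_S$. Finally, all minimisers at $Z$ almost surely share the same $T_S$, so (2.1) shows that $\widehat\mu_{\widehat S}$ has the limit distribution underlying (2.2). ■

*7.2. Regular rules and a lemma.* We use the following facts about a bounded function $g$ of locally bounded variation (Ambrosio, Fusco and Pallara, 2000, Lemma 3.76, Theorems 3.77–3.78 and Section 3.11).

(a) For $\mathcal H$-almost every $x$, and hence for $|\nabla g|$-almost every $x$, the functions $y\mapsto g(x+y/\lambda)$ converge locally in $L^1$ as $\lambda\to\infty$. The limit is a constant if $x\notin\mathcal J$. It is a constant plus $\Delta(x)1\{e(x)^{\rm t}y>0\}$ if $x\in\mathcal J$.

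(b) The set $\mathcal J$ is Lebesgue null, and on it $\nabla g=\Delta e\,\mathcal H$.

(c) The variation in a given direction is the integral of the variations along lines in that direction. Local finiteness of these integrals in the coordinate directions characterises locally bounded variation. Similarly, $\int_{\mathcal J}|\Delta|\,|w^{\rm t}e|\,{\rm d}\mathcal H$ is the integral, over lines parallel to $w$, of the sum of the absolute jumps.

The AIC minimises $|(I-H_S)z|^2+2|S|$, so comparison with the wide model gives $g^2\le2q$. For the FIC we have (2.4). On any line, both criteria are polynomials of degree at most two. The winner therefore changes a bounded number of times, and between changes $g$ has slope at most 1 in size. By (c), both rules are regular.

On a line parallel to $w$, boundedness forces $g=0$ far out. The jumps thus sum to $\int u\,{\rm d}t$. If $u>0$ on a set of positive measure, (c) gives $Q\ne0$. This proves the claims of Section 4.1.

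Let now $\kappa=\kappa_1$, which is an even Schwartz function, so that $\kappa_\lambda(z)=\lambda^q\kappa(\lambda z)$. All one-dimensional marginals of $\kappa$ equal the function $\kappa_0$ with $\mathcal F\kappa_0=m$. Note that

$$
\kappa_0(0)=\frac1{2\pi}\int m\ge\frac1\pi,\qquad\|\kappa_0\|_2^2=\frac1{2\pi}\int m^2\le\frac{1+\eta}\pi.\tag{7.4}
$$

For regular $g$ let $\dot g$ be the measure $w^{\rm t}\nabla g$, and put $h_\lambda=\dot\kappa_\lambda*g=\kappa_\lambda*\dot g$. The next lemma is akin to Poliakovsky's (2018) recovery of jump energies from difference quotients.

LEMMA. *Let $g$ be regular, and let $b$ be continuous with $|b(x)|\le C_b(1+|x-a|)^{-q-1}$. As $\lambda\to\infty$,*

$$
\frac1\lambda\int h_\lambda^2\,b\,{\rm d}z\to\|\kappa_0\|_2^2\int b\,{\rm d}Q,\qquad
\frac1\lambda\int h_\lambda\,b\,{\rm d}\dot g\to\kappa_0(0)\int b\,{\rm d}Q.
$$

*For $\lambda\ge1$ the first expression is at most $CC_b$ in size, with $C$ independent of $a$ and $\lambda$.*

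*Proof.* A change of variables gives

$$
\lambda^{-1}h_\lambda(x+y/\lambda)=\int\dot\kappa(y-y')\,g(x+y'/\lambda)\,{\rm d}y'.
$$

This is bounded by $\|g\|_\infty\|\dot\kappa\|_1$. By (a), for $|\dot g|$-almost every $x$ and every $y$, it converges to $s(x)\kappa_0(e(x)^{\rm t}y)$ on $\mathcal J$, where $s=\Delta\,w^{\rm t}e$, and to zero off $\mathcal J$. By (b), $s\,1_{\mathcal J}\,\dot g=Q$. The second limit follows by taking $y=0$ and using dominated convergence.

For the first limit, write one factor $h_\lambda$ as $\kappa_\lambda*\dot g$. This gives

$$
\frac1\lambda\int h_\lambda^2\,b\,{\rm d}z=\iint\kappa(y)\,b(x+y/\lambda)\,\lambda^{-1}h_\lambda(x+y/\lambda)\,{\rm d}y\,\dot g({\rm d}x).
$$

For $\lambda\ge1$ the integrand is bounded by a constant times

$$C_b|\kappa(y)|(1+|y|)^{q+1}(1+|x-a|)^{-q-1}.$$

By regularity, the integral of this bound against ${\rm d}y\,|\dot g|({\rm d}x)$ is finite, uniformly in $a$. Dominated convergence and the identity $\int\kappa(y)\kappa_0(e^{\rm t}y)\,{\rm d}y=\|\kappa_0\|_2^2$ complete the proof. ■

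*7.3. Proof of Result 2.* We use twice the elementary bound

$$
\|f\|_1\le C\sum_{|\alpha|\le q+1}\|\partial^\alpha\mathcal Ff\|_1,\tag{7.5}
$$

which holds because the sum controls $\sup_z(1+|z|)^{q+1}|f(z)|$. Constants may depend on $q$, $g$, $m$ and the fixed test functions below, but not on $\varepsilon$.

(i) By (2.2), the bias of (4.2) is at most $2\|g\|_\infty\|\dot\phi_q-\kappa_\lambda*\dot\phi_q\|_1$ in size. The function inside the last norm has Fourier transform

$$i\,w^{\rm t}\xi\,\{1-m(|\xi|/\lambda)\}e^{-|\xi|^2/2},$$

which vanishes for $|\xi|\le\lambda$. By (7.5) the bias is at most $C\lambda^{2q+2}e^{-\lambda^2/2}$. This is below $\varepsilon$ for small $\varepsilon$, since $\lambda=(1+\eta)\lambda_\varepsilon$.

The standard deviation is at most $\|g\|_\infty^2+2({\rm E}_ah_\lambda^2)^{1/2}$. The Lemma with $b=\phi_q(\cdot-a)$, together with (7.4), gives both variance claims.

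(ii) Fix $a$, and assume $\Gamma(a)>0$, since otherwise there is nothing to prove. Put $U=(\widetilde R_\varepsilon-1-g^2)/2$. By (2.2) and the assumptions, with $A\ge0$ without loss of generality,

$$
\|\phi_q*U-\phi_q*\dot g\|_\infty\le\varepsilon/2,\qquad\sup_{a'}{\rm E}_{a'}|U|=O(\lambda_\varepsilon^{A/2}).\tag{7.6}
$$

Fix $\eta\in(0,1)$, and this time take $\lambda=\lambda_\varepsilon/(1+2\eta)$. Let $\vartheta$ be smooth and compactly supported with $0\le\vartheta\le1$, and set

$$
p=\vartheta\,\phi_q(\cdot-a),\qquad\chi=\dot\kappa_\lambda*(pg).
$$

We show that small bias forces $U$ to have a large inner product with $\chi$.

First, $\chi=\phi_q*\zeta$, where

$$
\mathcal F\zeta(\xi)=i\,w^{\rm t}\xi\;m(|\xi|/\lambda)\,\mathcal F(pg)(\xi)\,e^{|\xi|^2/2}.
$$

This function is smooth and supported in $|\xi|\le(1+\eta)\lambda$. Each derivative of $\mathcal F(pg)$ is bounded, because $pg$ has compact support. So (7.5) gives

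$$\|\zeta\|_1\le C\lambda^{2q+2}e^{(1+\eta)^2\lambda^2/2}.$$

Since $\varepsilon=e^{-(1+2\eta)^2\lambda^2/2}$, Fubini's theorem and (7.6) yield

$$
\Big|\int\chi U\,{\rm d}z-\int\chi\,{\rm d}\dot g\Big|=\Big|\int\zeta\,(\phi_q*U-\phi_q*\dot g)\,{\rm d}z\Big|\le\tfrac12\varepsilon\|\zeta\|_1\to0.\tag{7.7}
$$

Second, $\kappa$ is even, so

$$
\int\chi\,{\rm d}\dot g=\int h_\lambda\,p\,{\rm d}\dot g+\int h_\lambda\,\dot p\,g\,{\rm d}z.
$$

The last term is $O(1)$, since $\int_B|h_\lambda|\le\|\kappa\|_1\sup_z|\dot g|(B+z)$ for any ball $B$. By the Lemma,

$$
\lambda^{-1}\int\chi\,{\rm d}\dot g\to\kappa_0(0)\int p\,{\rm d}Q.\tag{7.8}
$$

Third, let $B$ be a ball containing every point within distance 1 of the support of $p$. As $\dot\kappa$ is a Schwartz function, for every $M>q$ we have

$$|\chi(z)|\le C_M\lambda^{q+1-M}(1+|z|)^{-M}\qquad\text{outside }B.$$

The integral of $|U|$ over any unit cube is at most $C\sup_{a'}{\rm E}_{a'}|U|$. Taking $M$ large and using (7.6), we obtain

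$$
\int_{B^c}|\chi U|\,{\rm d}z\to0.\tag{7.9}
$$

Finally, choose a continuous, compactly supported $b$ with $0\le b\le1/\phi_q(\cdot-a)$, with equality on the right throughout $B$. The Cauchy–Schwarz inequality gives

$$
\Big(\int_B\chi U\,{\rm d}z\Big)^2\le{\rm E}_aU^2\int\chi^2\,b\,{\rm d}z.
$$

The function $pg$ is regular, and its measure (4.1) is $p^2Q$. Applying the Lemma to $pg$, we find

$$
\lambda^{-1}\int\chi^2\,b\,{\rm d}z\to\|\kappa_0\|_2^2\int b\,p^2\,{\rm d}Q\le\|\kappa_0\|_2^2\,\Gamma(a).
$$

Combining this with (7.7)–(7.9) gives

$$
\liminf\frac{{\rm E}_aU^2}\lambda\ge\frac{\kappa_0(0)^2\big(\int p\,{\rm d}Q\big)^2}{\|\kappa_0\|_2^2\,\Gamma(a)}.
$$

Let $\vartheta$ increase to 1, so that $\int p\,{\rm d}Q\to\Gamma(a)$. By (7.4) the left side is at least $\Gamma(a)/\{\pi(1+\eta)\}$. Both $g$ and ${\rm E}_a\widetilde R_\varepsilon$ are bounded, so

$$({\rm Var}_a\widetilde R_\varepsilon)^{1/2}\ge2({\rm E}_aU^2)^{1/2}-O(1).$$

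Recalling that $\lambda=\lambda_\varepsilon/(1+2\eta)$ and letting $\eta\to0$ proves (ii).

(iii) The proof of (ii) applies along any sequence $\varepsilon\to0$. If $\sup_a{\rm Var}_a\widetilde R_\varepsilon/\lambda_\varepsilon$ is bounded along such a sequence, the side condition holds with $A=1$, and (ii) applies at every $a$. This gives the lower bound for the maximal variance. Part (i) gives an upper bound of the same order.

The last claim follows from the usual completeness argument; compare Stefanski (1989). Exact unbiasedness would mean that the measures $e^{-|z|^2/2}U(z)\,{\rm d}z$ and $e^{-|z|^2/2}\dot g({\rm d}z)$ have the same Laplace transform everywhere. They would then coincide, making $\dot g$ absolutely continuous. By (b), this forces $Q=0$. ■

*7.4. Proof of Result 3.* Let $\widetilde\beta$ be the least squares estimator in the narrow model. It is independent of $(Z,y)$. Partitioned regression gives the exact identity

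$$
\sqrt n(\widehat\mu_S-\mu)=\sqrt n\,x_0^{\rm t}(\widetilde\beta-{\rm E}\widetilde\beta)-(\omega^{\rm t}L\omega)^{1/2}\{w^{\rm t}(Z-a)-T_S(Z)\}.
$$

The first term on the right has variance $\sigma^2x_0^{\rm t}\Sigma_{00}^{-1}x_0$. Let $g(z,v)=-T_S(z)$ for the $S$ minimising $T_S(z)^2-2u_Sv$, and note that $g(z,v)^2\le2v$. It suffices to show that (5.1) has mean

$$
\sigma^2+{\rm E}\,g(Z,y)^2+2\,{\rm E}\{w^{\rm t}(Z-a)\,g(Z,y)\}.\tag{7.10}
$$

Define

$$
G(z,y)=\frac d2\,y^{1-d/2}\int_0^yg(z,v)\,v^{d/2-1}\,{\rm d}v.
$$

The density of $y$ is proportional to $y^{d/2-1}\exp\{-dy/(2\sigma^2)\}$. Fubini's theorem therefore gives ${\rm E}\,G(z,y)=\sigma^2{\rm E}\,g(z,y)$ for every $z$. This is an integrated form of the chi-squared identity of Efron and Morris (1976). Evaluating the integral,

$$
G(z,y)=-yT_r+y\sum_{l=1}^r(T_l-T_{l-1})(v_l/y)^{d/2}.\tag{7.11}
$$

Because the $u_S$ are distinct, for each $z$ the minimiser is unique for all but finitely many $v$. Dominated convergence shows that $G$ is continuous in $z$.

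Fix $y$ and a line parallel to $w$. On this line the sequence $S_0,\dots,S_r$ is determined by the signs of finitely many polynomials, so it is constant between finitely many points. There we may differentiate (7.11), using

$$\dot T_l=u_l,\qquad\dot v_l=\frac{u_lT_l-u_{l-1}T_{l-1}}{u_l-u_{l-1}}.$$

This shows that (5.1) equals $y+g^2+2\dot G$ almost everywhere. Since $T_l^2\le2y$, $v_l\le y$ and $d\ge2$, we also get $|\dot G|\le Cy$.

Thus $G$ is Lipschitz along these lines, and Stein's identity gives

$$
{\rm E}\,\dot G(Z,y)=\sigma^{-2}{\rm E}\{w^{\rm t}(Z-a)\,G(Z,y)\}={\rm E}\{w^{\rm t}(Z-a)\,g(Z,y)\}.
$$

Hence (5.1) has mean (7.10). The estimator has finite variance and is a function of the complete sufficient statistic, so the Lehmann–Scheffé theorem applies. ■
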